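\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\EE{\mathsf{E}}
\def\PP{\mathsf{P}}
\def\FF{\mathbb{F}}
\def\II{\mathbb{I}}
\def\one{\mathbf{1}}
\def\cq{\mathsf{cq}}
\def\cut{\mathsf{cut}}

\begin{document}

\title{The Long-Packet Stability Region of Downlink 2-Flow Network Coding With Varying Channel Quality and Finite Overhearing Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station serves two clients over a broadcast packet erasure channel with i.i.d.\ channel quality, instant acknowledgements and free control information. Kuo and Wang showed that inter-session network coding stabilizes the Shannon capacity region when the clients can store unboundedly many overheard packets.

We extend this theorem to every size of the buffers in which the clients keep data that depend on the other session. We prove an outer bound for all codes, linear or not. For packets of $\ell$ symbols, a queue-length-based linear scheme is strongly stable to within $18/\ell$ packets per slot of this bound. This determines the long-packet stability region, as a limit of linear programs with an explicit error bound. For any packet length, four operations and two threshold tests attain a fraction $B/(B+1)$ of the unlimited-buffer region while no client stores more than $B$ packets. Finally, suppose that each client can be the sole receiver under every channel quality. Then the buffer needed for a fraction $1-\epsilon$ of that region is at most one packet, $\Theta(\log(1/\epsilon))$ packets, or $\Theta(1/\epsilon)$ packets, and we identify the channels in each case.
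\end{abstract}

\section{Introduction}

Inter-session network coding (INC) obtains throughput from client memory. Suppose that a base station $s$ has a packet $X$ for client $d_1$ and a packet $Y$ for client $d_2$, and that each has been heard only by the wrong client. One transmission of $X+Y$ can then serve both clients, provided that both have kept what they overheard.

With fixed channel quality, $s$ loses nothing by sending the sum at once. With varying quality, some slots are better for creating coding opportunities and others for using them, so the opportunities must wait in the clients' buffers. Kuo and Wang \cite{KW} designed seven INC operations and a scheduler for this setting. Their main result \cite[Prop.~4]{KW} is that the mean-rate stability region of their scheme equals the Shannon capacity region, which we denote by $\Lambda_\infty$. They bound the client buffers by the lengths of certain virtual queues \cite[Lemma~1]{KW}, but these lengths have no fixed bound.

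We ask for the corresponding theorem when $d_1$ and $d_2$ have room for $B_1$ and $B_2$ packets. Two difficulties arise. {\bf Challenge 1:} A client with a full buffer may keep an arbitrary function of what it has heard. A converse must account for what is forgotten, whereas the usual converses give each client its entire past. {\bf Challenge 2:} One stored mixture can be useful to both sessions. An optimal code must use both buffers for both sessions at once. Our results are as follows.

{\em Contribution 1:} For i.i.d.\ channel quality and all $B_1,B_2$, we define a region $\Lambda(B_1,B_2)$ and prove that no code exceeds it (Proposition~\ref{prop:outer}).

{\em Contribution 2:} For packets of $\ell$ symbols, a scheme that does not know the arrival rates is strongly stable to within $18/\ell$ of this region (Proposition~\ref{prop:main}). The long-packet stability and capacity regions therefore both equal $\Lambda(B_1,B_2)$. Here equations that involve only a client's own session go to its upper layer and are not charged to the buffer. The result extends to rate adaptation.

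{\em Contribution 3:} For any packet length, four whole-packet operations stabilize the interior of $\frac{B}{B+1}\Lambda_\infty$ (Proposition~\ref{prop:threshold}). Here $B$ bounds all the payload that a client stores. Every interior point of the region in \cite{KW} is thus strongly stable with a finite client buffer.

{\em Contribution 4:} For channels on which either client can always be the sole receiver, we find the order of the smallest buffer that attains $(1-\epsilon)\Lambda_\infty$ (Proposition~\ref{prop:three}). The lower bounds hold for all codes, and the four operations match them.

{\bf Organization of this work:} Section~\ref{sec:model} gives the model and Section~\ref{sec:outer} the outer bound. Section~\ref{sec:ops} describes the coding operations, and Section~\ref{sec:combined} combines them with schedulers. Section~\ref{sec:size} analyzes the buffer size.

{\bf Related Results:} With unlimited buffers, the two-client capacity is due to \cite{GT} for fixed quality and to \cite{WH} for the present model. Heindlmaier and Saeedi Bidokhti \cite{HB} obtained the capacity and strongly stable schemes for channels with memory. More clients are treated in \cite{Wang,AGGT}. None of these capacity theorems restricts client storage, and we know of no earlier converse that does so for this channel.

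Several of our tools come from other problems. Finite-memory coding at relays was studied for a single flow in \cite{Lun,VTF}, and achieving a minimum cut by random linear combinations goes back to \cite{Ho}. Our schedulers use the max-weight method \cite{TE}, and the weights in Proposition~\ref{prop:threshold} follow finite-buffer back-pressure routing \cite{GLS,LMS}. Steering a buffer toward its midpoint, and the related drift bounds, are familiar from power--delay tradeoffs \cite{BG,Neely}.

\section{Problem Formulation and Existing Results}\label{sec:model}

\subsection{Problem Formulation}

Throughout, $i\in\{1,2\}$, $j=3-i$, $\one=(1,1)$, and $\II\{\cdot\}$ is an indicator.

{\em Arrivals:} A packet consists of $\ell$ symbols of a finite field $\FF$. Packets are independent and uniform, and entropy is measured in packets. The numbers of packets arriving at the end of each slot are bounded, i.i.d.\ over time and independent of the channel, with mean $R=(R_1,R_2)$.

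{\em Channel:} The quality $\cq(t)$ is i.i.d.\ on a finite set, with $\PP(\cq(t)=c)=f_c>0$. After seeing $\cq(t)$, the source sends a packet $W(t)$. It reaches a set $Z(t)\subseteq\{1,2\}$ of clients, which is then reported to $s$. Given $\cq(t)$, the set $Z(t)$ is independent of the past and of the payloads. Write
\begin{align*}
p_i(c)&=\PP(i\in Z(t)\mid \cq(t)=c),\\
p(c)&=\PP(Z(t)\neq\emptyset\mid \cq(t)=c).
\end{align*}
We assume $\sum_c f_cp_i(c)>0$ for both clients.

{\em Control Information:} The qualities, reception sets, arrival counts and a random seed form the control information $\Omega$. It is independent of the payloads and is causally known to all nodes. We do not charge for sending or storing it.

{\em Buffers:} Fix integers $B_1,B_2\ge0$ and let $K=B_1+B_2$. Between slots, $d_i$ holds a buffer $S_i(t)$ with at most $|\FF|^{\ell B_i}$ possible values. Let $D_i(t)$ be the record of everything it has passed to its upper layer, and let $V_i(t)=(D_i(t),S_i(t))$. The new buffer and the addition to the record are arbitrary functions of $V_i(t-1)$, the control information so far, and $W(t)$ if $i\in Z(t)$. The encoder is also arbitrary. Let $M_i$ denote all session-$i$ packets.

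\begin{definition}\label{def:ach}
A pair $R$ is {\em achievable} if there are $n$-slot schemes in which $M_i$ has $nR_i+o(n)$ packets on average, possibly all present at the start, and
\begin{equation}\label{eq:ach}
H(M_i|D_i(n),\Omega)=o(n),\quad H(D_i(n)|M_i,\Omega)=o(n).
\end{equation}
\end{definition}

The first condition expresses decodability. The second prevents a client from using its upper layer to store the other session's data.

\begin{definition}
In a {\em dynamic scheme}, $D_i(t)$ must be a function of the session-$i$ packets and the control information. Let $N_i(t)$ count the session-$i$ packets that have arrived but are not yet determined by $D_i(t)$. The scheme is {\em mean-rate stable} if $\EE N_i(t)=o(t)$, and {\em strongly stable} if $\limsup_n\frac1n\sum_{t\le n}\EE N_i(t)<\infty$, for both $i$.
\end{definition}

Since arrivals are bounded, strong stability implies mean-rate stability. The latter implies \eqref{eq:ach}, because $H(M_i|D_i(n),\Omega)\le\EE N_i(n)$.

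\subsection{Shannon Capacity Region With Unlimited Buffers}

Let $\Pi_i$ be the polygon of all $R\ge0$ for which there are $x_c\in[0,1]$ with
\begin{equation}\label{eq:Pi}
R_i\le\sum_c f_cp_i(c)x_c,\qquad R_j\le\sum_c f_cp(c)(1-x_c).
\end{equation}

\begin{proposition}[{\cite{WH}, in the form of \cite[Thm.~1]{HB}}]
With unlimited buffers, the capacity region is $\Lambda_\infty=\Pi_1\cap\Pi_2$.
\end{proposition}

\section{The Proposed Outer Bound}\label{sec:outer}

\subsection{The Cut Region}

A {\em policy} of horizon $T$ chooses $x(t)=(x_1(t),x_2(t))\in[0,1]^2$ for $t\le T$, as a function of $\cq(1),\dots,\cq(t)$ and $Z(1),\dots,Z(t-1)$. One may think of $x_i(t)$ as the fraction of $W(t)$ from which $d_i$ can remove the other session.

For $C\subseteq\{1,2\}$ let $B(C)=\sum_{k\in C}B_k$ and
\begin{align}
g_i(C,t)={}&x_i(t)\,\II\{i\in Z(t)\setminus C\}\nonumber\\
&+\bigl(1-x_j(t)\II\{j\in C\}\bigr)\II\{Z(t)\cap C\ne\emptyset\}.\label{eq:g}
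\end{align}
With $C_0=\{1,2\}$, define
\begin{equation}\label{eq:cut}
\cut_i=\min_{C_1,\dots,C_T}\sum_{t=1}^T\bigl[g_i(C_t,t)+B(C_t\setminus C_{t-1})\bigr].
\end{equation}
Here $C_t$ lists the buffers on the destination side of a cut in slot $t$. Equivalently, $\cut_i=J_i(\emptyset,T)$, where $J_i(C,0)=0$ and
\begin{equation}\label{eq:J}
J_i(C,t)=\min_{C'}\bigl[J_i(C',t-1)+g_i(C',t)+B(C\setminus C')\bigr].
\end{equation}
This recursion gives $J_i(C,t)\le J_i(C',t)+B(C\setminus C')$, and hence
\begin{gather}
0\le J_i(C,t)-J_i(\emptyset,t)\le K,\label{eq:range}\\
0\le J_i(C,t)-J_i(C,t-1)\le g_i(C,t).\label{eq:incr}
\end{gather}

Let $\Gamma_T$ be the set of $R\ge0$ such that one policy of horizon $T$ has $\EE\,\cut_i\ge TR_i$ for both $i$. This is a compact set described by a finite linear program. Define
\[
\Lambda(B_1,B_2)=\text{the closure of }\bigcup_{T\ge1}\Gamma_T .
\]

\begin{lemma}\label{lem:horizon}
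The sets $\Gamma_T$ and $\Lambda(B_1,B_2)$ are convex, and $\Gamma_T\subseteq\Gamma_{mT}$ for all integers $m\ge1$. If $R\in\Lambda(B_1,B_2)$, then $(R-\frac KT\one)^+\in\Gamma_T$ for every $T$.
\end{lemma}
\begin{IEEEproof}
The set $\Gamma_T$ is convex because $\cut_i$ is concave in the policy. Split $mT$ slots into $m$ blocks of length $T$, with cut values $\cut_i^{(b)}$. Restricting and concatenating the sequences in \eqref{eq:cut} gives
\[
\sum_b\cut_i^{(b)}\le\cut_i\le\sum_b\bigl(\cut_i^{(b)}+K\bigr).
\]
Repeating one policy and using the left inequality gives $\Gamma_T\subseteq\Gamma_{mT}$, so the union is convex. Given the earlier history, any policy restricts on a block to a policy of horizon $T$. The right inequality and convexity therefore prove the last claim for $R\in\Gamma_{mT}$. This set contains $\Gamma_m$, and the claim passes to the closure.
\end{IEEEproof}

\subsection{The Converse}

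\begin{proposition}\label{prop:outer}
For every packet size, every achievable pair lies in $\Lambda(B_1,B_2)$.
\end{proposition}
\begin{IEEEproof}
Until Step 3 we condition on a realization of $\Omega$. Define
\begin{equation}\label{eq:x}
x_i(t)=1-H(W(t)\mid M_i,V_i(t-1))\in[0,1].
\end{equation}
For fixed arrival counts and seed, this depends only on the qualities up to $t$ and the reception sets up to $t-1$. It is therefore a policy.

Fix $T$ and split the $n$ slots into blocks of length $T$, appending idle slots if necessary. Number the slots of one block $1,\dots,T$, and put $\eta_i=H(D_i(T)|M_i,D_i(0))$.

{\em Step 1: What a client can pass up.} We claim that for $0\le a\le b\le T$,
\begin{equation}\label{eq:pass}
H(D_1(b)|V_1(a))\le\sum_{t=a+1}^b\II\{1\in Z(t)\}\bigl(x_1(t)+\eta_1\bigr).
\end{equation}
Hold $D=D_1(b)$ fixed and consider $H(D|V_1(t))$, which vanishes at $t=b$. It cannot decrease in a slot with $1\notin Z(t)$. In any other slot, $V_1(t)$ is a function of $V=V_1(t-1)$ and $W(t)$. The decrease is then at most
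\begin{align*}
I(D;W(t)|V)&\le I(M_1;W(t)|V)+H(D|M_1,V)\\
&\le x_1(t)+\eta_1 .
\end{align*}
Summing over $t$ proves \eqref{eq:pass}.

{\em Step 2: Following a cut.} Fix $C_1,\dots,C_T$. An observer starts with $M_2$, $D_2(T)$, $V_1(0)$ and $S_2(0)$. We reveal further variables so that after slot $t$ it knows $V_k(t)$ for every $k\in C_t$. The cost of a variable is its entropy given what is already known.
\begin{itemize}
\item Before slot $t$, reveal $S_k(t-1)$ for each $k\in C_t\setminus C_{t-1}$. This costs at most $B(C_t\setminus C_{t-1})$.
\item If $1\in C_t\setminus C_{t-1}$, also reveal $D_1(t-1)$. Bound its cost by \eqref{eq:pass}, with $a$ the last index before $t$ such that $1\in C_a$.
\item If $Z(t)\cap C_t\neq\emptyset$, reveal $W(t)$. This costs at most $1$. If $2\in C_t$, the observer knows $M_2$ and $V_2(t-1)$, so it costs at most $1-x_2(t)$.
\end{itemize}
The observer can now compute $V_k(t)$ for $k\in C_t$. At the end, if $1\notin C_T$, reveal $D_1(T)$ and apply \eqref{eq:pass} once more. In all cases the observer finishes knowing $D_1(T)$.

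The applications of \eqref{eq:pass} charge each slot with $1\notin C_t$ once, which gives the first term of \eqref{eq:g}. The total cost is thus at most the sum in \eqref{eq:cut} plus $T\eta_1$. Given $M_2,D_1(0),D_2(0)$, the observer's initial knowledge has entropy at most $K+\eta_2$. Minimizing over the cut yields
\begin{multline}\label{eq:block}
H\bigl(D_1(T),D_2(T)\mid M_2,D_1(0),D_2(0)\bigr)\\
\le\cut_1+K+T\eta_1+\eta_2 .
\end{multline}

{\em Step 3: Summing over blocks.} The left sides of \eqref{eq:block} add up to
\[
H(D_1(n),D_2(n)|M_2)\ge H(M_1)-H(M_1|D_1(n)).
\]
The terms $\eta_i$ add up to $H(D_i(n)|M_i)$. Averaging over $\Omega$ and using \eqref{eq:ach} gives, for $i=1$,
\[
nR_i\le\sum_b\bigl(\EE\,\cut_i^{(b)}+K\bigr)+o(n).
\]
By symmetry this also holds for $i=2$, with the same policy \eqref{eq:x}. Each pair $\frac1T(\EE\,\cut_1^{(b)},\EE\,\cut_2^{(b)})$ lies in the compact convex set $\Gamma_T$. Letting $n\to\infty$ gives $(R-\frac KT\one)^+\in\Gamma_T$. Now let $T\to\infty$.
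\end{IEEEproof}

Two costs will be used repeatedly:
\begin{equation}\label{eq:uv}
\begin{aligned}
u_i(t)&=g_i(\{1,2\},t)=(1-x_j(t))\,\II\{Z(t)\ne\emptyset\},\\
v_i(t)&=g_i(\emptyset,t)=x_i(t)\,\II\{i\in Z(t)\}.
\end{aligned}
\end{equation}
The corresponding constant cuts give $\Lambda(B_1,B_2)\subseteq\Lambda_\infty$.

{\em Remark:} Suppose $B_2=0$. For session 1, take $C_t=\{1,2\}$ when $1\in Z(t)$ and $C_t=\{1\}$ otherwise. For session 2, take $C_t=\emptyset$. The expected costs per slot are $p_1(1-x_2)$ and $p_2x_2$, which are the rates of uncoded scheduling. So if one client has no buffer, no buffer at the other client produces a coding gain.

\section{The Proposed INC Operations}\label{sec:ops}

\subsection{Encoding Steps for Long Packets}\label{subsec:long}

Fix a policy whose values are multiples of $1/\ell$, and consider a frame of $T$ slots. Each session supplies {\em input symbols}, which for now are formal variables. The buffer $S_k$ is a column of $\ell B_k$ symbols, set to zero at the start of the frame. It will always be linear in the inputs. Write $S_k=S_k^1+S_k^2$, where $S_k^i$ involves only session $i$. Each slot has three steps.

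{\em Transmit:} For $k=1,2$, draw a uniform $\ell x_k\times\ell$ matrix $A_k$ of full row rank and a uniform $\ell x_k\times\ell B_k$ matrix $P_k$, all independently. Append rows to $A_k$ to obtain an invertible matrix $\bar A_k$. Let $\xi_i$ be a column of $\ell(1-x_j)$ unused session-$i$ inputs. Send
\[
W=W^1+W^2,\qquad W^i=\bar A_j^{-1}\begin{pmatrix}P_jS_j^i\\ \xi_i\end{pmatrix}.
\]

{\em Pass up:} If $i\in Z$, client $d_i$ passes up $A_iW-P_iS_i$. Since $A_iW^j=P_iS_i^j$, this equals $A_iW^i-P_iS_i^i$ and involves only session $i$.

{\em Compress:} If $k\in Z$, client $d_k$ replaces $S_k$ by $\ell B_k$ independent uniform combinations of the entries of $S_k$ and $W$.

For $\FF=\mathrm{GF}(2)$, all three steps use only XOR. The analysis needs a standard fact.

\begin{lemma}\label{lem:random}
Let $U,E$ be subspaces. Adding $n$ independent uniform vectors of $E$ to $U$ gives a space of dimension
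\[
\min\{\dim U+n,\ \dim(U+E)\}-\zeta,
\]
where the defect $\zeta\ge0$ satisfies $\EE\zeta\le1$ and $\PP(\zeta=0)>1/4$.
\end{lemma}
\begin{IEEEproof}
Modulo $U$, the vectors form a uniform $n\times d$ matrix with $d=\dim(U+E)-\dim U$. By transposing, assume $n\le d$. Counting its left null vectors gives $\EE|\FF|^\zeta=1+(|\FF|^n-1)|\FF|^{-d}\le2$, and $|\FF|^\zeta\ge1+\zeta$. The probability of full rank is at least $\prod_{k\ge1}(1-2^{-k})>1/4$.
\end{IEEEproof}

\begin{lemma}\label{lem:rank}
Let $\rho_i$ be the rank of the linear forms that $d_i$ passes up during the frame. Conditional on all qualities and reception sets,
\[
\EE\rho_i\ge\ell\,\cut_i-13T .
\]
\end{lemma}
\begin{IEEEproof}
Take $i=1$. Let $\mathcal D$ be the span of the forms passed up by $d_1$. Let $E_k$ be the span of the session-1 parts of the symbols held by $d_k$. Put
\[
\rho(C)=\dim\Bigl(\mathcal D+\sum_{k\in C}E_k\Bigr).
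\]
We follow these four numbers through one slot, writing $g(C)$ for $g_1(C,t)$.

The entries of $W^1$ span the same space as $\ell(1-x_2)$ new variables together with $\ell x_2$ uniform vectors of $E_2$. Let $\rho'$ be the rank function after this space is added to $E_k$ for $k\in Z$. If $Z\cap C=\emptyset$, then $\rho'(C)=\rho(C)$. If $Z\cap C\ne\emptyset$ and $2\in C$, then $\rho'(C)=\rho(C)+\ell(1-x_2)$. The remaining case is $C=\{1\}\subseteq Z$, where Lemma~\ref{lem:random} gives
\[
\rho'(\{1\})=\min\{\rho(\{1\})+\ell,\ \rho(\{1,2\})+\ell(1-x_2)\}-\zeta .
\]

Next, suppose $1\in Z$. If $A_1$ were uniform without the rank condition, the forms passed up would be $\ell x_1$ independent uniform vectors of the enlarged $E_1$. Ranks with $1\in C$ do not change. For the two sets with $1\notin C$, the rank becomes
\[
\min\{\rho'(C)+\ell x_1,\ \rho'(C\cup\{1\})\}-\zeta .
\]
The rank condition on $A_1$ has probability above $1/4$, so each of these two defects has mean at most $4$. Whether or not $1\in Z$, comparison with \eqref{eq:g} shows that the rank at $C$ is now at least
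\[
\min_{C'\supseteq C}\bigl[\rho(C')+\ell g(C')\bigr]
\]
minus the defects incurred so far in the slot.

Finally, let the clients $k\in Z$ compress in turn. If $\sigma$ is the rank function just before $d_k$ compresses, then for the two sets $C\ni k$ the rank becomes
\[
\min\{\sigma(C\setminus\{k\})+\ell B_k,\ \sigma(C)\}-\zeta .
\]
So the rank at $C$ at the end of the slot is at least
\[
\min_{C'}\bigl[\rho(C')+\ell g(C')+\ell B(C\setminus C')\bigr]
\]
minus the sum of all defects of the slot. That sum has mean at most $1+2\cdot4+4=13$. By \eqref{eq:J} and induction, $\rho(C)$ after slot $t$ is at least $\ell J_1(C,t)$ minus all defects so far. Take $C=\emptyset$ and $t=T$.
\end{IEEEproof}

The lemma holds for both sessions under the same code. Each session thus has the full use of both buffers, which answers Challenge~2.

\subsection{Whole-Packet Operations and Buffer Management}\label{subsec:four}

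We next give a simpler code for $B_1=B_2=B\ge1$. It passes up only decoded packets and never reads them back. It uses the premixing idea of \cite{WH,KW} and, as in \cite{Wang}, treats a sum of packets as a new packet.

A {\em token} consists of a value $w$ kept at $s$, a key $\kappa_k$ kept at each $d_k$, and a nonempty set of {\em claimants}. The value and keys are one packet each. If $d_k$ is a claimant, then $w-\kappa_k$ is an undelivered session-$k$ packet reserved for this token. Otherwise $w=\kappa_k$. Undelivered packets that are not reserved are {\em fresh}.

Let $X$ and $Y$ be fresh packets of sessions 1 and 2. If a session has none, a zero dummy packet is used. There is one operation for each $x\in\{0,1\}^2$.
\begin{itemize}
\item $x=(1,0)$: Send $X$. If $d_1$ hears it, it is delivered. If only $d_2$ hears it, create $(w,\kappa_1,\kappa_2)=(X,0,X)$, claimed by $d_1$.
\item $x=(0,1)$: Do the same with the sessions exchanged.
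\item $x=(0,0)$: Send $Y-X$. If $d_1$ hears it, create $(Y,Y-X,0)$. If only $d_2$ hears it, create $(X,0,X-Y)$. Both clients are claimants.
\item $x=(1,1)$: Send the value of a token, with two claimants if possible, or idle if there is none. A claimant $d_k$ that hears $w$ decodes $w-\kappa_k$, sets $\kappa_k=w$, and ceases to be a claimant.
\end{itemize}
After each slot, delete tokens without claimants. If one token is claimed only by $d_1$ and another only by $d_2$, merge them by adding their values and their keys. The result is a valid token claimed by both. If $B+1$ tokens remain, delete one, with a single claimant if possible. Its reserved packets become fresh again, and dummies are discarded.

\begin{lemma}\label{lem:token}
Each client stores at most $B$ packets between slots. The number $Q_i$ of tokens claimed by $d_i$ obeys
\[
Q_i(t)=\min\bigl\{B,\ (Q_i(t-1)+u_i(t)-v_i(t))^+\bigr\}.
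\]
Client $d_i$ decodes a packet, possibly a dummy, exactly when $v_i(t)=1$ and $Q_i(t-1)+u_i(t)\ge1$.
\end{lemma}
\begin{IEEEproof}
After merging there are $\max(Q_1,Q_2)$ tokens, of which $\min(Q_1,Q_2)$ have two claimants. So the operation $(1,1)$ serves every receiving client with $Q_i\ge1$. The other operations change $Q_i$ by $u_i-v_i$, by \eqref{eq:uv}. The final deletion lowers exactly those $Q_i$ that equal $B+1$. A client stores one key per token and nothing else.
\end{IEEEproof}

\section{The Combined Dynamic INC Solution}\label{sec:combined}

We use the standard drift criterion. Suppose that $L_1,L_2\ge0$, and that the conditional expected increase of $\frac12(L_1^2+L_2^2)$ in each step is at most $b-\epsilon(L_1+L_2)$. Summing over steps shows that the long-run average of $\EE(L_1+L_2)$ is at most $b/\epsilon$.

\subsection{The Stability Region for Every Buffer Size}

\begin{proposition}\label{prop:main}
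For all $B_1,B_2$, $\FF$ and $\ell$, there is a linear dynamic scheme, not depending on $R$, that is strongly stable whenever
\[
R+\tfrac{18}{\ell}\one\in\Lambda(B_1,B_2).
\]
Consequently, $\Lambda(B_1,B_2)$ is the closure of the set of pairs that are strongly stable for some packet length. The same holds for mean-rate stable pairs and for achievable pairs.
\end{proposition}
\begin{IEEEproof}
Use frames of $T=(K+1)\ell$ slots. Group the packets of each session, in order of arrival, into generations of $4T\ell$ packets. A generation leaves $s$ at the end of the frame in which its client becomes able to decode it. Let $\hat N_i\ge N_i$ be the number of session-$i$ packets at $s$. Let $m_i$ be the number of independent symbol equations that $d_i$ still needs to decode them. Put
\[
L_i=(m_i+\hat N_i)/\ell .
\]

At the start of a frame, choose a policy with values in multiples of $1/\ell$ that maximizes $\sum_iL_i\,\EE\,\cut_i$, and run the code of Section~\ref{subsec:long}. The session-$i$ inputs are independent uniform combinations of the symbols of the oldest generation. If no complete generation is waiting, the inputs are zero. In that case $L_i$ is bounded by a constant.

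Suppose that a generation is waiting and lacks $m$ equations. The frame supplies $\rho_i\le T\ell$ independent uniform equations on it. If $\rho_i<m$, Lemma~\ref{lem:random} shows that $m_i$ falls by at least $\rho_i-1$ on average. If $\rho_i\ge m$, the generation is decoded with probability above $1/4$, and then $\hat N_i/\ell$ falls by $4T$. In either case $L_i$ falls by at least $(\rho_i-1)/\ell$ on average. By Lemma~\ref{lem:rank}, its expected decrease before arrivals is at least
\[
\EE\,\cut_i-14T/\ell .
\]
Since $R_i\le1$, arrivals add at most $T(R_i+1/\ell)$ on average.

By Lemma~\ref{lem:horizon}, $R+\frac{17}\ell\one\in\Gamma_T$. Rounding a policy to the nearest multiples of $1/\ell$ changes each $g_i$ by at most $1/\ell$. So some admissible policy has $\EE\,\cut_i\ge T(R_i+16/\ell)$ for both $i$. The chosen policy has at least the same weighted value, and the increments of $L_i$ are bounded. The drift per frame is therefore at most a constant minus $\frac T\ell(L_1+L_2)$. This proves strong stability.

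The set $\Lambda(B_1,B_2)$ is convex, and mixing the constant policies $(1,0)$ and $(0,1)$ shows that it contains a point with positive coordinates. It is thus the closure of its interior, and each interior point is covered for large $\ell$. Proposition~\ref{prop:outer} gives the reverse inclusions.
\end{IEEEproof}

{\em Remark:} By \eqref{eq:J} and \eqref{eq:range}, the maximization is a dynamic program whose state consists of the six differences $J_i(C,t)-J_i(\emptyset,t)$. It has at most $(K\ell+1)^6$ states. Any weighted sum rate with weights in $[0,1]$ can therefore be maximized over $\Lambda(B_1,B_2)$, to accuracy $\epsilon$, with a number of arithmetic operations polynomial in $K$, $1/\epsilon$ and the number of qualities.

\subsection{A Threshold Scheduler for Any Packet Length}

For the code of Section~\ref{subsec:four}, let $F_i$ be the number of fresh session-$i$ packets, and now put
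\[
L_i=F_i+\frac{Q_i(Q_i+1)}{2(B+1)} .
\]
In a slot of quality $c$, choose
\begin{equation}\label{eq:rule}
x_i=\II\bigl\{L_iQ_i\,p_i(c)\ge L_j(B-Q_j)\,p(c)\bigr\},\quad i=1,2.
\end{equation}
Like the scheduler of \cite{KW}, this rule uses neither $R$ nor the frequencies $f_c$.

\begin{proposition}\label{prop:threshold}
Let $B\ge1$, $\epsilon>0$ and $R+\epsilon\one\in\frac{B}{B+1}\Lambda_\infty$. For any packet size, rule \eqref{eq:rule} is strongly stable, with long-run mean backlog $O(B/\epsilon)$.
\end{proposition}
\begin{IEEEproof}
Suppose $F_i\ge1$. By Lemma~\ref{lem:token}, a slot with $(u_i,v_i)=(1,0)$ lowers $L_i$ by at least $(B-Q_i)/(B+1)$ before arrivals. A slot with $(0,1)$ lowers it by $Q_i/(B+1)$, and a slot with $(1,1)$ lowers it by $1$. In every case the decrease is at least
\[
\mu_i=\frac{(B-Q_i)u_i+Q_iv_i}{B+1}.
\]
If $F_i=0$, then $L_i\le B/2$. The drift is therefore at most $O(B)+\sum_iL_i(R_i-\EE\mu_i)$, with expectations conditional on the past.

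Rule \eqref{eq:rule} maximizes $\sum_iL_i\EE\mu_i$. By \eqref{eq:Pi}, some randomized choice that depends only on $\cq(t)$ makes both $\EE u_i$ and $\EE v_i$ at least $\frac{B+1}B(R_i+\epsilon)$, for both $i$. That choice has $\EE\mu_i\ge R_i+\epsilon$. So the drift is at most $O(B)-\epsilon(L_1+L_2)$. Finally, $N_i\le L_i+B$.
\end{IEEEproof}

\subsection{Extension to Rate Adaptation}

Suppose that in each slot $s$ selects one of finitely many modulation and coding modes, using only the control information. A mode carries a fixed number of packets in the slot, at most $\nu$. Each packet is acknowledged separately and has an independent reception set, whose law depends on the quality and the mode. Let a policy also select the modes, and take the sum in \eqref{eq:cut} over all packets sent in $T$ slots.

Propositions~\ref{prop:outer} and~\ref{prop:main} then hold with $18\nu/\ell$ in place of $18/\ell$. Indeed, \eqref{eq:block} and Lemma~\ref{lem:rank} concern one fixed sequence of transmissions, so they apply with $\nu T$ replacing $T$ in their error terms. Lemma~\ref{lem:horizon} is unchanged. In the scheduler, use generations of $4\nu T\ell$ packets and the bound $R_i\le\nu$. Each loss in the proof grows by a factor of at most $\nu$.

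\section{Performance Analysis}\label{sec:size}

\subsection{The Required Buffer Size}

In this subsection we assume that
\begin{equation}\label{eq:nondeg}
\PP(Z(t)=\{i\}\mid\cq(t)=c)>0\quad\text{for all }i,c.
\end{equation}
The upper boundary of $\Pi_1$ then has slopes $-p(c)/p_1(c)<-1$. That of $\Pi_2$ has slopes $-p_2(c)/p(c)\in(-1,0)$. The first boundary starts higher on the $R_2$-axis and meets the $R_1$-axis earlier. So the two cross at exactly one point $R^*$, which has positive coordinates.

Let $\delta(B)$ be the least $\delta\ge0$ with $(1-\delta)\Lambda_\infty\subseteq\Lambda(B,B)$. Define $\delta_4(B)$ in the same way for the closure of the set of pairs that some schedule of the four operations strongly stabilizes. Propositions~\ref{prop:outer} and~\ref{prop:threshold} give
\begin{equation}\label{eq:sandwich}
\delta(B)\le\delta_4(B)\le\frac1{B+1}.
\end{equation}

\begin{proposition}\label{prop:three}
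Under \eqref{eq:nondeg}, exactly one of the following holds. The implied constants depend only on the channel.
\begin{enumerate}
\item[(a)] Both $p_1(c)/p(c)$ and $p_2(c)/p(c)$ are constant in $c$. Then $\delta(B)=\delta_4(B)=0$ for all $B\ge1$.
\item[(b)] One of these ratios is not constant, and $R^*$ is a vertex of neither polygon. Then $\delta(B)$ and $\delta_4(B)$ are $e^{-\Theta(B)}$.
\item[(c)] $R^*$ is a vertex of $\Pi_1$ or $\Pi_2$. Then $\delta(B)$ and $\delta_4(B)$ are $\Theta(1/B)$.
\end{enumerate}
\end{proposition}

In case (a) both polygons are triangles, so the three cases are exclusive.

\begin{IEEEproof}[Proof of the upper bounds]
Case (c) follows from \eqref{eq:sandwich}. For (a) and (b), define the throughput of a rule as its long-run mean decoding rate, dummies included.

It suffices to give one rule for each vertex of $\Lambda_\infty$. To combine the rules, use frames of a large fixed length and delete all tokens between frames. In each frame, choose the rule that maximizes the expected deliveries weighted by $N_i$. A session with a frame's worth of packets uses no dummies. The drift criterion then gives strong stability at every pair strictly below a convex combination of the throughputs. Uncoded transmission attains the vertices on the axes.

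By Lemma~\ref{lem:token}, the throughput of session $i$ differs from the mean of $v_i$ by at most the frequency of $Q_i=0$. It differs from the mean of $u_i$ by at most the frequency of $Q_i=B$.

{\em Case (a).} Only $R^*$ remains. Use $x=(1,0)$ if $Q_1=0$, use $(0,1)$ if $Q_1=1$ and $Q_2=0$, and use $(1,1)$ otherwise. Both counters stay in $\{0,1\}$ without truncation. So $u_i$ and $v_i$ have the same long-run mean, equal to the throughput. The point $(\EE v_1,\EE u_2)$ is always on the hypotenuse of $\Pi_1$, and $(\EE u_1,\EE v_2)$ is on that of $\Pi_2$. The throughput is therefore $R^*$.

{\em Case (b), a vertex $R\ne R^*$ off the axes.} By symmetry, let $R$ be on the boundary of $\Pi_1$ and in the interior of $\Pi_2$. Randomize $x$ according to $\cq(t)$ alone so that
\[
\EE v_1=R_1<\EE u_1,\qquad \EE u_2=R_2<\EE v_2 .
\]
Then $Q_1$ and $Q_2$ are birth--death chains that drift upward and downward, respectively. The frequencies of $Q_1=0$ and $Q_2=B$ are $e^{-\Omega(B)}$, and so is the loss.

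{\em Case (b), the vertex $R^*$.} Let $e_i$ be the direction of the edge of $\Pi_i$ through $R^*$. For all small $s_1,s_2$ of either sign, we can randomize $x$ so that
\[
(\EE v_1,\EE u_2)=R^*+s_1e_1,\quad(\EE u_1,\EE v_2)=R^*+s_2e_2 .
\]
Since $e_1,e_2$ are not parallel, the vector $(\EE(u_i-v_i))_{i=1,2}$ is an invertible linear function of $(s_1,s_2)$. Fix a small $\eta\in(0,1)$. In each slot, choose $(s_1,s_2)$ so that $\EE(u_i-v_i)$ is $\eta$ if $Q_i<B/2$ and $-\eta$ otherwise.

Let $\Phi_i=\exp(\frac\eta2|Q_i-B/2|)$. When $|Q_i-B/2|\ge1$, its next value has mean at most $(1-\eta^2/4)\Phi_i$. Otherwise its next value is at most $e^\eta$. Hence $\limsup\EE\Phi_i=O(1)$, and $Q_i\in\{0,B\}$ has frequency $O(e^{-\eta B/4})$. The long-run mean of $u_i-v_i$ is then of this order, and by invertibility so is that of $(s_1,s_2)$. The throughput is $R^*+O(e^{-\eta B/4})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds]
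By Lemma~\ref{lem:horizon}, there are policies with horizons $T\to\infty$ such that $\EE\,\cut_i/T\ge(1-\delta(B))R_i^*-o(1)$. Let $\hat u_i(t)$ and $\hat v_i(t)$ be the increments of $J_i(\{1,2\},t)$ and $J_i(\emptyset,t)$. Put $q_i(t)=J_i(\{1,2\},t)-J_i(\emptyset,t)$. By \eqref{eq:range} and \eqref{eq:incr},
\begin{equation}\label{eq:q}
\begin{gathered}
0\le q_i\le K,\qquad\Delta q_i=\hat u_i-\hat v_i,\\
0\le\hat u_i\le u_i,\qquad0\le\hat v_i\le v_i .
\end{gathered}
\end{equation}

For each $i$, choose $\alpha_i,\beta_j>0$ such that $R^*$ maximizes $\alpha_iR_i+\beta_jR_j$ over $\Pi_i$. Thus
\[
\sum_cf_c\max\{\alpha_ip_i(c),\beta_jp(c)\}=\alpha_iR_i^*+\beta_jR_j^* .
\]
With $p_i$ and $p$ evaluated at $\cq(t)$, define the loss in slot $t$ by
\begin{align*}
r(t)={}&\sum_i\bigl[\max\{\alpha_ip_i,\beta_jp\}-\alpha_ip_ix_i-\beta_jp(1-x_i)\bigr]\\
&+\sum_i\bigl[\alpha_i(v_i-\hat v_i)+\beta_i(u_i-\hat u_i)\bigr].
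\end{align*}
Every bracket is nonnegative. Since $\sum_t\hat u_i\ge\sum_t\hat v_i=\cut_i$,
\begin{equation}\label{eq:regret}
\frac1T\sum_t\EE r(t)\le\delta(B)\sum_i(\alpha_i+\beta_i)R_i^*+o(1).
\end{equation}
The differences $u_i-\hat u_i$ and $v_i-\hat v_i$ are $O(r)$. Call $c$ {\em untied} if $\alpha_1p_1(c)\ne\beta_2p(c)$, and let $x_c^*=\II\{\alpha_1p_1(c)>\beta_2p(c)\}$. In a slot of untied quality $c$, we also have $|x_1-x_c^*|=O(r)$.

{\em Case (b).} By symmetry, let $p_1/p$ be nonconstant. Then some $c$ is untied. If $x_c^*=0$, a slot with quality $c$ and $Z=\{1\}$ has $\Delta q_2\ge1-O(r)$. If $x_c^*=1$, a slot with quality $c$ and $Z=\{2\}$ has
\begin{align*}
\Delta(q_1-q_2)&\ge(1-x_2)-(1-x_1)+x_2-O(r)\\
&\ge1-O(r).
\end{align*}
Both $q_2$ and $q_1-q_2$ stay in intervals of length $2K$. So a run of $2K+1$ slots of the relevant kind has total loss $\Omega(1)$. Each block of $2K+1$ slots is such a run with probability $\gamma^{2K+1}$, where $\gamma>0$ by \eqref{eq:nondeg}. With $K=2B$, \eqref{eq:regret} gives $\delta(B)\ge e^{-O(B)}$.

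{\em Case (c).} By symmetry, let $R^*$ be a vertex of $\Pi_1$. Choose $(\alpha_1,\beta_2)$ in the interior of its normal cone, so that every $c$ is untied. Then
\[
R_1^*=\sum_cf_cp_1(c)x_c^*,\qquad R_2^*=\sum_cf_cp(c)(1-x_c^*).
\]
Put $G=\beta_1q_1-\alpha_2q_2$. Then $|G|=O(K)$ and
\[
\Delta G=[\beta_1u_1+\alpha_2v_2]-[\beta_1v_1+\alpha_2u_2]+O(r).
\]
Condition on the history before $\cq(t)$ is drawn. Each bracket has conditional mean $\beta_1R_1^*+\alpha_2R_2^*+O(\EE r)$. For the first bracket this follows from the $i=2$ term in the first sum of $r$. For the second it follows from $|x_1-x_c^*|=O(r)$. Hence $|\EE\Delta G|=O(\EE r)$.

Since $R_1^*>0$, some $c$ has $x_c^*=1$. On the event $\{\cq(t)=c,\ Z(t)=\{2\}\}$ we have $\Delta G\ge a-O(r)$, where $a=\min(\beta_1,\alpha_2)$. On this event,
\[
(\Delta G)^2\ge2a\Delta G-a^2\ge a^2-O(r).
\]
The event has a fixed probability $\gamma>0$, so
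\[
\EE\Delta(G^2)=2G\,\EE\Delta G+\EE(\Delta G)^2\ge\gamma a^2-O(K)\,\EE r .
\]
Take expectations, average over $t$, and let $T\to\infty$. The left side vanishes because $G$ is bounded. Now \eqref{eq:regret} gives $\delta(B)=\Omega(1/B)$.
\end{IEEEproof}

\subsection{An Explicit Example}

The first experiment in \cite{KW} has two equally likely qualities. Under the bad quality, exactly one client, chosen uniformly, receives the packet. Under the good quality, both do. The sum capacity with unlimited buffers is $1$. Although \eqref{eq:nondeg} fails here, we can show that the sum capacity $C(B)$ for $B_1=B_2=B\ge1$ satisfies, for every packet size,
\[
1-\frac1{B+1}\le C(B)\le1-\frac1{12(B+1)} .
\]
The left inequality follows from Proposition~\ref{prop:threshold}.

For the right inequality, note that \eqref{eq:q} holds on every channel. Let $\theta=1/(6(K+2))$, and let $\phi$ be a quadratic with $\phi'(q)=\frac12-\theta(q+1)$. Put
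\[
\Psi=\sum_i\bigl[J_i(\emptyset,t)+\phi(q_i)\bigr],\quad b_i=\phi'(q_i)\in\bigl[\tfrac13+\theta,\tfrac12-\theta\bigr].
\]
Since $0\le\phi'\le1$ on $[-1,K+1]$, replacing $\hat u_i,\hat v_i$ by $u_i,v_i$ can only raise $\Delta\Psi$. Hence
\[
\Delta\Psi\le\sum_i\bigl[(1-b_i)v_i+b_iu_i-\tfrac\theta2(u_i-v_i)^2\bigr].
\]
Under the bad quality, apply $y^2\ge2y-1$ to the squares and take expectations. The coefficient of $x_i$ becomes $\frac12(1-b_i+\theta)-(b_j-\theta)\le0$, so $\EE\Delta\Psi\le b_1+b_2-\theta$. Under the good quality, apply $y^2\ge-2y-1$. The coefficient of $x_i$ becomes $1-b_i-b_j-2\theta\ge0$, so $\EE\Delta\Psi\le2-b_1-b_2-\theta$.

The average of the two bounds is $1-\theta$. Since $\phi(q_i)$ is bounded, $R_1+R_2\le1-\theta$ throughout $\Lambda(B_1,B_2)$. Proposition~\ref{prop:outer} with $K=2B$ completes the argument.

\section{Conclusion}

For two flows over an erasure channel with i.i.d.\ quality, we have determined the long-packet stability region for every size of the overhearing buffers, and shown that linear codes attain it. Four whole-packet operations approach the unlimited-buffer region on every such channel. Under \eqref{eq:nondeg} they do so with buffers of the optimal order. The exact region for a fixed short packet length remains open. So does the exact region when undecoded equations on a client's own session are also charged to its buffer.

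\end{document}
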